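# Matrix-valued Optimal Mass Transport Needs Exactly 2n+1 Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monge–Kantorovich cost of Ning, Georgiou and Tannenbaum for $n\times n$ matrix-valued measures violates the triangle inequality. They approximate geodesics by a convex program that chains $N$ transportation plans. We ask how many plans it takes to repair the inequality up to a constant. For $n\ge2$ the answer is exactly $2n+1$. With that many steps, the program gives the geodesic distance within a factor that is independent of the marginals, of the size of the domain and of the price of rotation. With fewer steps the factor is unbounded. No number of steps brings it below $\sqrt n$.

## I. Introduction

In scalar optimal mass transport, two consecutive plans can be glued into one. This is why the Wasserstein distance is a metric, and why intermediate stops never shorten a journey [2].

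Motivated by the power spectra of multivariable time-series, Ning, Georgiou and Tannenbaum [1] introduced a cost $\mathcal T$ between matrix-valued densities that charges for both displacement and rotation. They noted that $\mathcal T^{1/2}$ is not a metric. To morph one spectrum into another they minimized $\sum_{k=1}^N\mathcal T(\mu_{k-1},\mu_k)$ over the intermediate spectra, with $n=2$ and $N=8$ in their example. Here the stops do matter. Positive matrices brought to one point can be added and then split along directions that none of them had before, and this can be repeated at any number of length scales. It is therefore not clear that any fixed $N$ captures the limiting geometry, even roughly.

Later work obtained metrics on matrix-valued measures from fluid-dynamic formulations [3], [4]. The closest result to ours is due to Craig, García Trillos and Nikolić [5] and concerns vector-valued measures. Their static cost is analogous to $\mathcal T$ and also violates the triangle inequality. They compare it with a dynamic metric through bi-Hölder bounds that depend on the domain. To our knowledge, the number of steps needed for a Lipschitz comparison has not been studied.

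We show, for $n\ge2$, that (1) the program of [1] with $N\ge2n+1$ steps is uniformly equivalent to the metric generated by $\mathcal T$, (2) with $N\le 2n$ steps it satisfies no triangle inequality, whatever constant is allowed, and (3) for every $N$ its worst-case ratio to that metric is at least $\sqrt n$.

## II. Preliminaries on Matrix-valued Mass Transport

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. A frequency band is the case $d=1$. Let $\mathcal F$ be the set of measures $\mu$ on $\Omega$ with values in the positive semi-definite $n\times n$ matrices and with $\operatorname{tr}\mu(\Omega)=1$. We write $\langle\Phi,\mu\rangle=\int\operatorname{tr}(\Phi\,d\mu)$.

Hermitian matrices are ordered as quadratic forms, and a scalar stands for that multiple of the identity. We put $X[\xi]=\xi^*X\xi$, and $\|\xi\|_X=X[\xi]^{1/2}$ when $X\ge0$. The restriction of the form $X$ to a subspace $E$ is $X|_E$.

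Let $Z=\Omega\times\{A\ge0:\operatorname{tr}A=1\}$, fix $\lambda>0$, and set
$$c\big((x,A),(y,B)\big)=|x-y|^2+\lambda\|A-B\|_{\rm F}^2 .$$
A *plan* from $\mu$ to $\nu$ is a probability measure $\gamma$ on $Z\times Z$ with $\int A\,\delta_x\,d\gamma=\mu$ and $\int B\,\delta_y\,d\gamma=\nu$. Define
$$\mathcal T(\mu,\nu)=\min_\gamma\int c\,d\gamma .$$
This is the cost $\mathcal T_{2,\lambda}$ of [1, Section III-D], in a lifted form like that of [5]. In [1], $A$ and $B$ are the normalized partial traces of the plan and so are functions of $(x,y)$. The minimum is the same, because replacing $A$ and $B$ by their conditional means given $(x,y)$ preserves the marginals and does not increase the cost.

## III. Multi-step Optimal Mass Transport

### A. Chains of plans

For chains $\mu=\mu_0,\mu_1,\dots,\mu_N=\nu$ in $\mathcal F$, define
$$D_N(\mu,\nu)^2=N\min\sum_{k=1}^N\mathcal T(\mu_{k-1},\mu_k),\qquad D(\mu,\nu)=\inf\sum_k\mathcal T(\mu_{k-1},\mu_k)^{1/2},$$
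where the infimum runs over chains with any number of steps. Thus $D_N^2$ is the normalized value of the interpolation program in [1, Section V].

**Proposition 1.** *$D$ is the largest metric below $\mathcal T^{1/2}$. Moreover $D\le D_N\le\mathcal T^{1/2}$, $D_N\to D$ pointwise, and $D_{N'}\le\sqrt2\,D_N$ for $N'\ge N$.*

*Proof.* By construction $D$ is the largest pseudometric below $\mathcal T^{1/2}$. For smooth $\Phi$ the function $\operatorname{tr}(\Phi(x)A)$ is Lipschitz on $Z$. Hence $|\langle\Phi,\mu-\nu\rangle|\le C_\Phi D(\mu,\nu)$, and $D$ separates points. Cauchy–Schwarz gives $D\le D_N$.

Linear interpolation in $Z$ cuts a plan of cost $\ell^2$ into $m$ plans of cost $\ell^2/m^2$. So $D_{mN}\le D_N$, and in particular $D_m\le\mathcal T^{1/2}$. Taking $m=\lfloor N'/N\rfloor$ and adding idle steps gives the last claim. Cutting the steps of a fixed chain into numbers of pieces asymptotically proportional to their lengths gives $\limsup D_N\le D$. ∎

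### B. The dual problem

**Proposition 2.** *$D_N(\mu,\nu)^2/N$ is the supremum of $\langle\Phi_N,\nu\rangle-\langle\Phi_0,\mu\rangle$ over continuous Hermitian-valued functions $\Phi_0,\dots,\Phi_N$ such that*
$$\operatorname{tr}(\Phi_k(y)B)-\operatorname{tr}(\Phi_{k-1}(x)A)\le c\big((x,A),(y,B)\big)\quad\text{on }Z\times Z,\quad 1\le k\le N. \tag{1}$$

*Proof.* For probability measures $\gamma_k$ on $Z\times Z$, consider
$$\langle\Phi_N,\nu\rangle-\langle\Phi_0,\mu\rangle+\sum_k\int\big(c-\operatorname{tr}(\Phi_k(y)B)+\operatorname{tr}(\Phi_{k-1}(x)A)\big)\,d\gamma_k .$$
Its supremum over all $\Phi$ is the total cost if the $\gamma_k$ form a chain of plans from $\mu$ to $\nu$, and $+\infty$ otherwise. The expression is affine and continuous in each of $\gamma$ and $\Phi$, and $\gamma$ ranges over a weakly compact convex set. So the minimax theorem [6] lets us minimize first. This replaces the $k$-th integral by the minimum $m_k$ of its integrand. The functions $\Phi_k+m_1+\dots+m_k$ satisfy (1) and give the same value. ∎

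### C. The number of steps

Let $\kappa_N=\sup_{\mu\ne\nu}D_N(\mu,\nu)/D(\mu,\nu)$.

**Theorem 3.** *For every $\Omega$ and every $\lambda>0$:*

*(a) If $N\ge2n+1$, then $\kappa_N\le C$, where $C$ depends only on $n$ and $d$.*

*(b) If $n\ge2$ and $N\le2n$, then $\kappa_N=\infty$.*

*(c) For every $N$, $\kappa_N\ge\sqrt n$.*

Part (a) is proved in Section IV, and parts (b) and (c) in Section V.

**Corollary 4.** *For $n\ge2$ the following are equivalent:*

1. *$N\ge2n+1$.*
2. *$D_N$ is bi-Lipschitz equivalent to a metric.*
3. *For some $K$, $D_N(\mu,\nu)\le K\big(D_N(\mu,\mu')+D_N(\mu',\nu)\big)$ for all $\mu,\mu',\nu\in\mathcal F$.*

*No $D_N$ is itself a metric.*

*Proof.* By Theorem 3(a), 1 implies 2, and clearly 2 implies 3. Iterating 3 along an optimal chain of $2n+1$ steps, and using $D_N\le\mathcal T^{1/2}$, gives $D_N\le K'D_{2n+1}\le K'CD$. Then 1 follows from Theorem 3(b). If $D_N$ were a metric, Proposition 1 would give $D_N\le D$, contrary to Theorem 3(c). ∎

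The value of $\kappa_N$ is unchanged if only smooth positive definite densities are allowed. Indeed, by contracting $\mu$ slightly, mollifying it and mixing in a little of the uniform density, we obtain such a density $\mu'$ with $\mathcal T(\mu,\mu')$ arbitrarily small. The distance $D$ is continuous under this approximation, and $D_N$ is weakly lower semicontinuous by Proposition 2.

## IV. On the Geometry of the Dual Problem

For Hermitian-valued functions on $\Omega$, write $V\prec U$ if
$$V(y)\le U(x)+|x-y|^2\quad\text{for all }x,y .$$
For scalar functions, the Hopf–Lax formula joins such a pair by a solution of the Hamilton–Jacobi equation [2]. That formula takes an infimum, which is not available for matrices. The next proposition is our substitute.

**Proposition 5.** *Let $V_n\prec\dots\prec V_1\prec U_1\prec\dots\prec U_n$ be bounded, with $U_1-V_1\ge\varepsilon$ for some $\varepsilon>0$. Let $\mathcal U(x)$ be the set of Hermitian matrices lying below some convex combination of the matrices $U_n(y)-|x-y|^2$, $y\in\Omega$. Let $\mathcal V(x)$ be the set of those lying above some convex combination of the $V_n(y)+|x-y|^2$. Then there are smooth $\Theta$ and $H>0$ on $\Omega$ such that, for all $x\in\Omega$ and $\xi\in\mathbb C^n$,*
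$$(\Theta+H)(x)\in\mathcal U(x),\qquad(\Theta-H)(x)\in\mathcal V(x), \tag{2}$$
$$|\nabla\Theta[\xi]|+|\nabla H[\xi]|\le C\,|\xi|\,\|\xi\|_H . \tag{3}$$
*The constant $C$ depends only on $n$ and $d$.*

The proof is in the appendix.

*Proof of Theorem 3(a).* By Proposition 1 we may take $N=2n+1$. Let $\Phi_0,\dots,\Phi_N$ satisfy (1). By Proposition 2 it suffices to show that
$$\langle\Phi_N,\nu\rangle-\langle\Phi_0,\mu\rangle\le C\,D(\mu,\nu)^2. \tag{4}$$
Taking $A=B$ in (1) shows that $\Phi_k\prec\Phi_{k-1}$. Adding a small $\varepsilon$ to $\Phi_0,\dots,\Phi_n$ preserves (1), so we may assume $\Phi_n-\Phi_{n+1}\ge\varepsilon$.

Apply Proposition 5 with $U_j=\Phi_{n+1-j}$ and $V_j=\Phi_{n+j}$, and put $U=\Theta+H$, $V=\Theta-H$. By (2) and the cases $k=1$ and $k=N$ of (1), at every point and for all $A,B$,
$$\operatorname{tr}(UB)\le\operatorname{tr}(\Phi_0A)+\lambda\|A-B\|_{\rm F}^2,\qquad\operatorname{tr}(VB)\ge\operatorname{tr}(\Phi_NA)-\lambda\|A-B\|_{\rm F}^2. \tag{5}$$

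We first modify $U$ and $V$ to account for rotation. Let $u(x)$ be the largest eigenvalue of $U(x)$ and $v(x)$ the smallest eigenvalue of $V(x)$. Put $\omega=u-v$, so that $0<2H\le\omega$, and put $s=\min\{1,\omega/(8\lambda)\}$. Define
$$\tilde U=(1-s)U+s(u-\omega/4),\qquad\tilde V=(1-s)V+s(v+\omega/4).$$
In (5) take $B=(1-s)A+s\,pp^*$, where $p$ is a unit eigenvector for $u$, respectively for $v$. Since $\lambda\|A-B\|_{\rm F}^2\le2\lambda s^2\le s\omega/4$, we obtain
$$\tilde U\le\Phi_0,\qquad\tilde V\ge\Phi_N. \tag{6}$$

Next, for $0\le t\le1$ let $\psi_t(x,A)=\operatorname{tr}\big(((1-t)\tilde U(x)+t\tilde V(x))A\big)$. Then $\partial_t\psi_t=-g$, where
$$g=2(1-s)\operatorname{tr}(HA)+s\omega/2 .$$
We estimate the derivative of $\psi_t$ along a segment in $Z$ with velocity $(\dot x,\dot A)$. All functions involved are Lipschitz, and the estimates hold almost everywhere on the segment.

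By (3) and the spectral decomposition of $A$,
$$|\operatorname{tr}(\dot UA)|+|\operatorname{tr}(\dot VA)|\le C|\dot x|\operatorname{tr}(HA)^{1/2}.$$
Also by (3), $|\dot u|+|\dot v|\le C|\dot x|\sqrt\omega$. Finally $\omega|\dot s|\le s|\dot\omega|$. So the motion of $x$ contributes at most
$$C|\dot x|\big((1-s)\operatorname{tr}(HA)^{1/2}+s\sqrt\omega\big)\le C|\dot x|\sqrt g .$$
Since $\operatorname{tr}\dot A=0$ and $v\le V\le U\le u$, the motion of $A$ contributes at most $\sqrt n\,(1-s)\,\omega\|\dot A\|_{\rm F}$. This vanishes if $s=1$. If $s<1$, then $\omega^2=8\lambda s\omega\le16\lambda g$.

Hence, along a segment $z_t$ with $|\dot x|^2+\lambda\|\dot A\|_{\rm F}^2=a^2$,
$$\tfrac{d}{dt}\psi_t(z_t)\le-g+Ca\sqrt g\le C^2a^2/4 .$$
With a new constant, it follows that $\psi_{t'}(z')-\psi_t(z)\le C\,c(z,z')/(t'-t)$ for $t<t'$.

Now take any chain from $\mu$ to $\nu$, with $m$ steps, and any times $0=t_0<\dots<t_m=1$. Integrating against optimal plans and summing gives
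$$\langle\tilde V,\nu\rangle-\langle\tilde U,\mu\rangle\le C\sum_k\frac{\mathcal T(\mu_{k-1},\mu_k)}{t_k-t_{k-1}} .$$
The infimum of the sum over the times is $\big(\sum_k\mathcal T(\mu_{k-1},\mu_k)^{1/2}\big)^2$. Together with (6), this proves (4). ∎

## V. Examples

Both examples lie on the line and use no rotation. A *move* takes finitely many pieces $P_i\delta_{x_i}$, with $P_i\ge0$ and with sum at most the current measure, to points $y_i$. The rest stays in place. Its cost is $\sum_i|x_i-y_i|^2\operatorname{tr}P_i$.

**Proposition 6.** *Let $\mu,\nu$ be finitely supported positive semi-definite measures on $\mathbb R$. Suppose they are joined by finitely many moves, and that the square roots of the costs sum to at most $\ell$. Let $\Phi_0,\dots,\Phi_N$ be bounded Borel Hermitian-valued functions on $\mathbb R$ with $\Phi_k(y)\le\Phi_{k-1}(x)+K|x-y|^2$. Then, for every $\Omega$ and $\lambda$,*
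$$\kappa_N^2\ge\frac{N\Delta}{K\ell^2},\qquad\Delta=\langle\Phi_N,\nu\rangle-\langle\Phi_0,\mu\rangle .$$

*Proof.* Both $\Delta$ and $\ell^2$ scale linearly with the mass, so we normalize the mass to one. Assume that $0$ is interior to $\Omega$. Place the measures on the first axis, shrunk by a small factor $\eta$. Then $D\le\eta\ell$.

The functions $\eta^2K^{-1}\Phi_k(x_1/\eta)$ have Frobenius norm at most $b\eta^2$ for some $b$. For these functions the left side of (1) is at most
$$|x-y|^2+b\eta^2\|A-B\|_{\rm F}\le c+b^2\eta^4/(4\lambda).$$
Summing along an optimal chain gives $D_N^2/N\ge\eta^2\Delta/K-O(\eta^4)$. Let $\eta\to0$. ∎

### A. A transport that needs 2n+1 steps

In this example, two atoms can exchange their off-diagonal entries cheaply once they borrow mass in the direction $e_1$. It takes $n-1$ moves to extract that mass from a reservoir, one to deliver it, one to use it, and $n$ to return it.

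*Proof of Theorem 3(b).* By Proposition 1 we may take $N=2n$. Let $0<\varepsilon\le1/4$. For $s\in\{\pm1\}^{n-1}$ and $1\le k\le n$, put
$$x_k(s)=\sum_{j=1}^{k-1}s_j\varepsilon^j,\qquad u_k(s)=\sum_{j=1}^ks_1\cdots s_{j-1}\,\varepsilon^{1-j}e_j,\qquad\tau_k=2^{1-n}\sum_su_ku_k^*\,\delta_{x_k}.$$
With $y_\pm=2\pm\varepsilon$ and $a_\pm=\varepsilon e_1\pm\varepsilon^{-2}e_2$, let
$$\mu=\tau_n+\tfrac12\sum_\pm a_\pm a_\pm^*\,\delta_{y_\pm},\qquad\nu=\tau_n+\tfrac12\sum_\pm a_\mp a_\mp^*\,\delta_{y_\pm}.$$

*The moves.* Moving each atom of $\tau_{k+1}$ from $x_{k+1}(s)$ to $x_k(s)$ costs $\varepsilon^{2k}|u_{k+1}|^2\le2$. The result dominates $\tau_k$, because the cross terms cancel in the sum over $s_k$. After $n-1$ moves, the piece $\tau_1=e_1e_1^*\delta_0$ is therefore available. The $n$-th move sends half of it to each of $y_\pm$, at cost at most $5$.

With $b_\pm=e_1\pm\varepsilon^{-1}e_2$ we have
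$$a_\pm a_\pm^*+e_1e_1^*=b_\pm b_\pm^*+\varepsilon^2e_1e_1^*+(\varepsilon^{-4}-\varepsilon^{-2})e_2e_2^* .$$
The next move exchanges the two pieces $\frac12b_\pm b_\pm^*$, at cost $4(1+\varepsilon^2)\le5$. Reversing the first $n$ moves then yields $\nu$. So we may take $\ell=(2n+1)\sqrt5$.

*The potentials.* Let $X$ consist of $y_\pm$ and the reservoir points $x_n(s)$. The reservoir is at distance at least $1$ from $y_\pm$, and
$$|x_n(s)-x_n(s')|\ge\varepsilon^j\quad\text{whenever }s_j\ne s_j'. \tag{7}$$
The vectors $f_j(s)=\varepsilon^{j-2}(e_j-s_j\varepsilon e_{j+1})$, $1\le j<n$, are orthogonal to $u_n(s)$. Define functions on $X$ by $P_0=0$ and, for $1\le k\le n$,
$$P_k(x_n(s))=\sum_{j<k}f_j(s)f_j(s)^*,\qquad P_k(y_\pm)=\varepsilon^{-2}e_1e_1^*,$$
$$F(x_n(s))=0,\qquad F(y_\pm)=\mp(e_1e_2^*+e_2e_1^*).$$
We claim that, for $x,x'\in X$ and $1\le k\le n$, with $L$ depending only on $n$,
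$$\pm(F(x')-F(x))\le P_k(x)+|x-x'|^2,\qquad P_{k-1}(x')\le L\big(P_k(x)+|x-x'|^2\big). \tag{8}$$

The first inequality is immediate unless $\{x,x'\}=\{y_+,y_-\}$. In that case it follows from $4|\xi_1\xi_2|\le\varepsilon^{-2}|\xi_1|^2+4\varepsilon^2|\xi_2|^2$.

The second is immediate if $k=1$ or if neither point is in the reservoir. If exactly one is, use $|f_1-\varepsilon^{-1}e_1|=1$ and $|f_j|\le2$ for $j\ge2$. Finally let $x=x_n(s)$, $x'=x_n(s')$ and $j\le k-2$. If $s_j=s_j'$, then $f_j(s')=f_j(s)$. Otherwise
$$f_j(s')=f_j(s)+2s_jf_{j+1}(s)+2s_js_{j+1}\varepsilon^je_{j+2},$$
and the last term has norm at most $2|x-x'|$ by (7). Cauchy–Schwarz now gives (8).

Put $\alpha_0=0$, $\alpha_k=L\alpha_{k-1}+1$, and $\Phi_{n\mp k}=F\pm\alpha_kP_k$ for $0\le k\le n$. By (8), $\Phi_j(y)\le\Phi_{j-1}(x)+\alpha_n|x-y|^2$ on $X$ for $1\le j\le2n$. Since $\langle P_n,\tau_n\rangle=0$,
$$\Delta=\langle F,\nu-\mu\rangle-\alpha_n\langle P_n,\mu+\nu\rangle=4/\varepsilon-2\alpha_n .$$

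It remains to extend the potentials to $\mathbb R$. Let $p$ be a Borel nearest-point map onto $X$, and let $q=\min\{\operatorname{dist}(\cdot,X),2\}$. As $\operatorname{diam}X<3$,
$$|p(x)-p(y)|\le2|x-y|+2q(x),\qquad q(y)\le|x-y|+q(x).$$
Set $\beta_{2n}=0$ and $\beta_{j-1}=2\beta_j+8\alpha_n$. The functions $\Phi_j\circ p+\beta_jq^2$ then satisfy the hypothesis of Proposition 6 with $K=\beta_0$. Neither $K$ nor $\ell$ depends on $\varepsilon$, while $\Delta\to\infty$ as $\varepsilon\to0$. ∎

### B. A loss that persists for every N

Here a rank-one atom crosses $[0,1]$ while its coordinates change sign at widely separated spatial scales.

*Proof of Theorem 3(c).* Fix $N$ and $n\ge2$. The implied constants below may depend on both. For small $\varepsilon$ put $w_1=1$, $w_2=\varepsilon$, and $w_{i+1}=w_i^3$ for $i\ge2$. Let
$$b(x)=\sum_{i=1}^n\operatorname{dist}(x,2w_i\mathbb Z)\,e_i,\qquad v=b' .$$
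On $(0,1)$ the vector $v$ is piecewise constant, its entries are $\pm1$, and its first entry is $1$.

Let $\mu$ consist of the atom $v(0^+)v(0^+)^*$ at $0$ and, for each $i\ge2$, an atom $w_i^2+4nw_i^{-2}e_ie_i^*$ at every point of $w_i\mathbb Z\cap(0,1)$. Going from left to right, move $vv^*$ across each interval on which $v$ is constant. Call the result $\nu$.

These moves are admissible. A change of sign in the $i$-th entry alters $vv^*$ by $\pm2(e_iz^*+ze_i^*)$ with $|z|\le\sqrt n$, and this is dominated by the atom placed there for the index $i$. Since $\operatorname{tr}(vv^*)=n$, we may take $\ell=\sqrt n$.

Put $F=n(e_1b^*+be_1^*)$ and $G=n^2\operatorname{diag}(w_1^4,\dots,w_n^4)$. Then
$$\langle F,\nu-\mu\rangle=\int_0^1F'[v]\,dx=2n^2,\qquad\langle G,\nu\rangle=\langle G,\mu\rangle=n^2+O(\varepsilon).$$
For $r=|x-y|>0$, let $M=G/N+Nr^2$ and $t=Nr/n$. Estimating entry by entry gives
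$$\big\|M^{-1/2}(F(y)-F(x))M^{-1/2}\big\|\le\frac{2t}{1+t^2}+\sum_{i\ge2}\min\Big\{1,\frac{t}{w_i^2},\frac{w_i}{r}\Big\}.$$
Every term on the right is at most $1$. Associate the range $[1,\infty)$ with the first term and the range $[w_i^2,w_i]$ with the $i$-th. A term is $O(\sqrt\varepsilon)$ unless $r$ is within a factor less than $\varepsilon^{-1/2}$ of its range. The ranges are separated by factors of at least $1/\varepsilon$, so at most one term is exceptional.

Hence $F(y)-F(x)\le(1+\eta)M$ with $\eta=O(\sqrt\varepsilon)$. Apply Proposition 6 to $\Phi_k=F-(1+\eta)kG/N$, with $K=(1+\eta)N$. As $\varepsilon\to0$ we have $\Delta\to n^2$, and so $\kappa_N^2\ge n$. ∎

## VI. Conclusions

The interpolation program of [1] changes character at $N=2n+1$, in every spatial dimension and for every $\lambda$. For two-channel spectra the threshold is five, so the eight steps used in [1] lie above it. The situation differs from that of separable quantum transport between density matrices with the Hilbert–Schmidt cost, where Miller [7] has shown that chaining plans gains nothing.

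Proposition 5 is in the spirit of the finiteness principle of Fefferman and Shvartsman for Lipschitz selections [8], and of Shvartsman's iterated refinements of set-valued maps [9]. It differs in that the gradient must be controlled, direction by direction, by a gap $H$ that is itself being selected. The strategy of its proof, induction on a dimension combined with a Calderón–Zygmund localization, goes back to Fefferman and Phong [10]. No result of these papers is used. We have not tried to optimize the constant in Theorem 3(a), and its growth in $n$, which is at least $\sqrt n$, remains to be determined.

## VII. Appendix: Proof of Proposition 5

We make the potentials locally constant on a subspace, and enlarge the subspace one dimension at a time. Each enlargement averages over nearby points and uses up one potential on each side. We begin with a pointwise extension lemma.

**Lemma 7.** *Let $\Gamma>0$ be a matrix and $L\ge1$. Suppose the Hermitian matrices $U,V,\theta,h,\bar u,\bar v$ satisfy*
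$$V\le\theta-h,\quad\theta+h\le U,\quad0<h\le L\Gamma,\quad V\le\bar v,\quad\bar u\le U,\quad\pm(\bar u-\theta)\le L\Gamma,\quad\pm(\bar v-\theta)\le L\Gamma .$$
*Let $p,q$ be Hermitian forms on a subspace $E'$ such that, on $E'$,*
$$\bar v+\Gamma/8\le p-q,\qquad p+q\le\bar u-\Gamma/8,\qquad q\ge\Gamma/8 .$$
*Then $p,q$ extend to forms $\theta',h'$ on $\mathbb C^n$ with $V\le\theta'-h'$, $\theta'+h'\le U$ and*
$$h\le Ch',\qquad\pm(\theta'-\theta)\le Ch',\qquad h'\le C\Gamma, \tag{9}$$
*where $C$ depends only on $L$.*

*Proof.* After a congruence we may assume $\Gamma=1$. Put $\Lambda=9L^2$ and $f(t)=\Lambda t/(\Lambda+t)$. On $(-\Lambda,\infty)$ the function $f$ is operator monotone and $f(t)\le\min\{t,\Lambda\}$. Also $f(t)\ge t-1/8$ for $|t|\le L$, and $f(t)\ge t/2$ for $0\le t\le L$. Set
$$\hat U=\theta+f(U-\theta),\qquad\hat V=\theta-f(\theta-V),\qquad G=\hat U-\hat V .$$
The properties of $f$ give
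$$V\le\hat V\le\theta\le\hat U\le U,\qquad h\le G\le2\Lambda,\qquad\hat U\ge\bar u-\tfrac18,\qquad\hat V\le\bar v+\tfrac18 .$$
In particular $\hat V\le p-q$ and $p+q\le\hat U$ on $E'$.

Let $S$ be the $G$-orthogonal projection onto $E'$, and define
$$\theta'[\xi]=\hat V[\xi]+(p-\hat V)[S\xi]+\tfrac12G[\xi-S\xi],\qquad h'[\xi]=q[S\xi]+\tfrac12G[\xi-S\xi].$$
These forms extend $p$ and $q$, and
$$(\theta'-h'-\hat V)[\xi]=(p-q-\hat V)[S\xi]\ge0,\qquad(\hat U-\theta'-h')[\xi]=(\hat U-p-q)[S\xi]\ge0 .$$
Hence $2h'\le G$. Since $q\ge1/8\ge G/(16\Lambda)$ on $E'$, we also have $h'\ge G/(16\Lambda)$. Both $\theta$ and $\theta'$ lie between $\hat V$ and $\hat U$, so $\pm(\theta'-\theta)\le G$. This proves (9). ∎

**Definition 8.** A *configuration* of rank $k$ with constant $K\ge1$ consists of a relatively open set $Q\subset\Omega$, a number $R>0$, a $k$-dimensional subspace $E\subset\mathbb C^n$, a linear map $\Pi:\mathbb C^n\to E$, and Hermitian-valued functions $\theta,h$ on $Q$, with $h$ bounded below by some positive scalar. They must satisfy, for all $x,y\in Q$:

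(i) If $k<n$, then $V_{k+1}\le\theta-h$ and $\theta+h\le U_{k+1}$. If $k=n$, then $(\theta,h)$ satisfies (2).

(ii) $\theta(x)-\theta(y)\le K\big(h(x)+h(y)+|x-y|^2\big)$.

(iii) $\theta|_E$ and $h|_E$ are constant on $Q$, and $h|_E\ge R^2$.

(iv) $|\Pi\xi|\le K|\xi|$ and $\|\xi-\Pi\xi\|_{h(x)}\le KR|\xi|$ for all $\xi$.

**Claim.** *For every configuration there are smooth $\Theta,H$ on $Q$ that satisfy (2), (3) and*
$$\Theta|_E=\theta|_E,\qquad H|_E=2^{k-n}h|_E, \tag{10}$$
$$h\le CH,\qquad\pm(\Theta-\theta)\le CH,\qquad H\le C(h+R^2). \tag{11}$$
*The constants $C$, here and below, depend only on $K$, $n$ and $d$.*

The Claim implies Proposition 5. Indeed, take $Q=\Omega$, $E=\{0\}$, $\Pi=0$, and
$$\theta=\tfrac12(U_1+V_1),\qquad h=\tfrac12(U_1-V_1),\qquad R^2=\sup\|h\|.$$
This is a configuration of rank $0$ with $K=1$, since (ii) restates $V_1\prec U_1$.

We prove the Claim by downward induction on $k$, for all $K$ at once. If $k=n$, then $\theta$ and $h$ are constant, and we take $(\Theta,H)=(\theta,h)$. Now let $k<n$.

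*Step 1: the next scale.* For a matrix $g>0$ put
$$\sigma(g)=\max_{|\xi|=1}\ \min_{\eta\in E}\|\xi-\eta\|_g .$$
This quantity is monotone in $g$ and homogeneous of degree $1/2$. For a finitely supported probability measure $w$ on $Q$, put $h_w=\int h\,dw$ and $t_w(x)=\big(\int|x-y|^2dw(y)\big)^{1/2}$. With $M=28K$, define
$$\rho(x)=\sup_w\big(\sigma(h_w)/M-t_w(x)\big),\qquad x\in Q .$$
The function $\rho$ is $1$-Lipschitz. By (iv), $\rho\le KR/M$. Taking $w=\delta_x$ and using $E\ne\mathbb C^n$ shows that $\inf\rho>0$.

Fix $z\in Q$ and let $r=\rho(z)$. By definition,
$$t_w(z)\le r\quad\Longrightarrow\quad\sigma(h_w)\le2Mr. \tag{12}$$
There is also a $w$ with $t_w(z)\le r$ and $\sigma(h_w)\ge Mr/2$. To find it, start from a $w$ with $\sigma(h_w)\ge M(r/2+t_w(z))$. If $t_w(z)>r$, replace $w$ by $\alpha w+(1-\alpha)\delta_z$ with $\alpha=r^2/t_w(z)^2$. For the new measure, $t_w(z)=r$ and $\sigma(h_w)\ge Mr$.

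Fix such a $w$, and set
$$\bar h=h_w,\qquad\bar\theta=\int\theta\,dw,\qquad\Gamma=\bar h+r^2,\qquad Q'=Q\cap B(z,r/2).$$

*Step 2: the next direction.* Let $W$ be the $\bar h$-orthogonal projection onto $E$. By (iv), the vector $W\xi-\Pi\xi=W(\xi-\Pi\xi)$ has $\bar h$-norm at most $KR|\xi|$. By (iii), its Euclidean norm is then at most $K|\xi|$. With (12), this gives
$$|W\xi|\le2K|\xi|,\qquad\|\xi-W\xi\|_\Gamma\le Cr|\xi|. \tag{13}$$

Let $\xi_0$ be a unit vector attaining $\sigma(\bar h)$. Put $\zeta_0=\xi_0-W\xi_0$ and $E'=E\oplus\mathbb C\zeta_0$. This sum is $\bar h$-orthogonal, $|\zeta_0|\le3K$, and $\|\zeta_0\|_{\bar h}\ge Mr/2$. Since $1/R\le K/(Mr)$, every $\zeta=\eta+a\zeta_0$ with $\eta\in E$ satisfies
$$|\zeta|\le\frac{\|\eta\|_{\bar h}}R+\frac{6K}{Mr}\|a\zeta_0\|_{\bar h}\le\frac{7K}{Mr}\|\zeta\|_{\bar h}.$$
By the choice of $M$,
$$\bar h|_{E'}\ge16r^2. \tag{14}$$

*Step 3: a configuration of rank $k+1$.* Let $x\in Q'$, and apply (12) to $(w+\delta_x)/2$. For each $\xi$ this yields an $\eta\in E$ with
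$$\|\xi-\eta\|_{\bar h}+\|\xi-\eta\|_{h(x)}\le4Mr|\xi| .$$
By (iii), $\|\eta\|_{\bar h}=\|\eta\|_{h(x)}$. So $\|\xi\|_{\bar h}$ and $\|\xi\|_{h(x)}$ differ by at most $4Mr|\xi|$. Using also (ii) and $t_w(x)\le2r$, we get
$$h(x)\le C\Gamma,\qquad\Gamma\le C(h(x)+r^2),\qquad\pm(\bar\theta-\theta(x))\le C\Gamma. \tag{15}$$
Put $\bar u=\bar\theta+\bar h-4r^2$ and $\bar v=\bar\theta-\bar h+4r^2$. By (i),
$$\bar u\le\int\big(U_{k+1}(y)-|x-y|^2\big)dw(y),\qquad\bar v\ge\int\big(V_{k+1}(y)+|x-y|^2\big)dw(y). \tag{16}$$

We now define $\theta'(x)$ and $h'(x)$ so that they agree on $E'$ with $\bar\theta$ and $\bar h/2$, satisfy (9), and satisfy (i) for rank $k+1$.

- If $k+1=n$, take $\theta'=\bar\theta$ and $h'=\bar h/2$. Here $E'=\mathbb C^n$. So (14) and (16) give (i), while (14) and (15) give (9).
- If $k+1<n$, then (16) gives $\bar u\le U_{k+2}(x)$ and $\bar v\ge V_{k+2}(x)$. Apply Lemma 7 to $U_{k+2}(x),V_{k+2}(x),\theta(x),h(x),\bar u,\bar v$, with $p=\bar\theta|_{E'}$ and $q=\frac12\bar h|_{E'}$. Its hypotheses follow from (i), from (15), and from the bound $\bar h/2-4r^2\ge\bar h/4\ge\Gamma/8$ on $E'$, which is a consequence of (14).

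Then $(Q',r,E',W,\theta',h')$ is a configuration of rank $k+1$ with constant $C$. Condition (ii) follows from the old (ii) and (9), condition (iii) from (14), and condition (iv) from (9) and (13). The bound $h\le Ch'$ keeps $h'$ above a positive scalar.

The induction hypothesis gives smooth $\Theta_z,H_z$ on $Q'$ that satisfy (2) and (3). Since $\theta'|_E=\theta|_E$ and $h'|_E=\frac12h|_E$, they satisfy (10) for the original configuration. By (9), (15) and $r\le R$, they also satisfy (11) for it. Finally $H_z\le C(h'+r^2)\le C\Gamma$, so (13) gives
$$\sigma(H_z)\le C\rho(z)\quad\text{on }Q'. \tag{17}$$

*Step 4: patching.* Choose a maximal disjoint family of balls $B(z_j,r_j/20)$ with $z_j\in Q$ and $r_j=\rho(z_j)$. The family is finite because $\inf\rho>0$. Since $\rho$ is $1$-Lipschitz, the balls $B(z_j,r_j/8)$ cover $Q$, and the balls $B(z_j,r_j/2)$ have overlap bounded in terms of $d$. Hence there are smooth $\chi_j$ on $Q$, supported in $B(z_j,r_j/4)$, with $\sum_j\chi_j^2=1$ and $|\nabla\chi_j|\le C/r_j$.

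Write $\Theta_j,H_j$ for the functions obtained at $z_j$, and put
$$\Theta=\sum_j\chi_j^2\Theta_j,\qquad H=\sum_j\chi_j^2H_j .$$
Conditions (2), (10) and (11) are convex, so they hold for $(\Theta,H)$. It remains to check (3).

Fix $x$ and $\xi$. For each $j$ with $x\in B(z_j,r_j/2)$, let $\Delta_j=\Theta_j(x)-\theta(x)$. Since $\sum_j\nabla(\chi_j^2)=0$,
$$\nabla\Theta[\xi]=\sum_j\chi_j^2\,\nabla\Theta_j[\xi]+2\sum_j\chi_j\nabla\chi_j\,\Delta_j[\xi].$$
By (10) and (11), $\Delta_j|_E=0$ and $\pm\Delta_j\le CH_j$. Let $\eta$ be the $H_j(x)$-orthogonal projection of $\xi$ onto $E$. Using (17),
$$|\Delta_j[\xi]|=\big|\operatorname{Re}\,(\xi-\eta)^*\Delta_j(\xi+\eta)\big|\le C\|\xi-\eta\|_{H_j}\|\xi\|_{H_j}\le Cr_j|\xi|\,\|\xi\|_{H_j}.$$
The factor $r_j$ cancels the size of $\nabla\chi_j$. By bounded overlap and Cauchy–Schwarz,
$$|\nabla\Theta[\xi]|\le C|\xi|\sum_j|\chi_j|\,\|\xi\|_{H_j}\le C|\xi|\,\|\xi\|_H .$$
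The same argument with $\Delta_j=H_j(x)-2^{k-n}h(x)$ bounds $\nabla H[\xi]$. This proves the Claim, and with it Proposition 5. ∎
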